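# Reconstruction Attacks in Decentralized Learning: An Exact Characterization by Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning keeps data on the nodes that own it. A few curious nodes can nevertheless recover the data of distant nodes by solving the linear equations hidden in their messages. El Mrini, Cyffers and Bellet (2024) left open the problem of describing, through explicit graph quantities, the nodes that are exposed after $T$ rounds. We give such a description for generic weights. The exposed set is the largest minimizer of a set function defined by vertex-disjoint paths and their lengths, and one minimum cut computes it. The result holds on every connected network, for every coalition and every $T$. It covers weighted gossip, decentralized gradient descent on heterogeneous quadratic losses, doubly stochastic gossip with redrawn weights, and directed gossip. For unweighted averaging with one fixed doubly stochastic matrix, we prove it only on well-connected graphs, where all distant nodes are exposed in the same round. We also show that deciding exposure under *all* weights is coNP-hard.

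## 1 Introduction

Gossip protocols allow a network to learn from data that no single party holds. Each node repeatedly sends its current estimate to its neighbors and mixes the estimates that it receives. A value is mixed many times before it reaches a distant node, which suggests that distance protects it.

El Mrini, Cyffers and Bellet (2024) showed that this protection can fail. Every message is a known linear combination of the private values, and Gaussian elimination often recovers values held many hops away. Their test must be run on each gossip matrix, and it does not explain which features of the network cause the leak. They left open a complete characterization of the reconstructible nodes in terms of the graph.

In this paper we address two questions. The first is how many independent equations the attackers collect in $T$ rounds. We bound this number for every linear protocol that broadcasts one number per node and round. We then show that gossip with generic weights attains the bound. Thus gossip leaks equations as fast as a linear protocol designed to deliver data to the attackers.

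The second question is which individual values these equations determine. For a set $Z$ containing the observed nodes, consider vertex-disjoint paths $P$ inside $Z$ that lead from observed nodes to the border of $Z$, and put
$$
\varphi_T(Z)=|Z|+\max\sum_P\,(T-|P|).
$$
We prove that the reconstructible nodes form the largest set minimizing $\varphi_T$. The difficulty is that the same weights act in every round. Different ways of routing information can then cancel, and for general sparse matrices they do (Poljak, 1992). Our proof uses the fact that each node also puts weight on its own value.

Our contributions are as follows.

- We determine the dimension of the attackers' view and the set of reconstructible nodes for four families of protocols, for almost all parameters (Theorems 1–3).
- For a fixed doubly stochastic matrix on a well-connected graph, we prove an all-or-nothing threshold (Theorem 4).
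- We show that replacing "almost all weights" by "all weights" makes the problem coNP-hard (Theorem 5).

One case of the original question remains open: unweighted averaging with a fixed doubly stochastic matrix on an arbitrary graph. There we prove only the upper bound on the dimension.

## 2 Preliminaries

**Notation.** The network $G$ has a node set $V$ of size $n\ge2$. It is connected, or strongly connected if it is directed. We write $N(v)$ for the other nodes whose messages $v$ receives, and $N[v]=N(v)\cup\{v\}$. The basis vectors are $e_v$, and $\mathbb R^U$ is the span of $\{e_v:v\in U\}$. The submatrix of $A$ with rows $R$ and columns $C$ is $A[R,C]$. For an undirected graph with edge weights $w$, the Laplacian is
$$
L(w)=\sum_{\{u,v\}}w_{uv}(e_u-e_v)(e_u-e_v)^\top .
$$
A *mixing matrix* $W$ has $W_{vu}>0$ for $u\in N[v]$ and $W_{vu}=0$ otherwise. Finally, $a_+=\max(a,0)$.

**Attackers.** Node $v$ holds a private value $x_0(v)\in\mathbb R$. Vector values are handled one coordinate at a time. In round $t=0,\dots,T-1$ the node broadcasts $x_t(v)$. A coalition $\mathcal A$ follows the protocol, knows its parameters, and sees the broadcasts of a nonempty set $S$ of *observed nodes*.

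In the model of El Mrini et al., $S$ consists of $\mathcal A$ and its neighbors. If each neighborhood average is computed by secure aggregation, then $S=\mathcal A$. Our results allow any $S$.

Each observation is a linear function of $x_0$. The span of their coefficient vectors is the *knowledge space* $K_T\subseteq\mathbb R^V$. For the iteration $x_{t+1}=Wx_t$,
$$
K_T=\operatorname{span}\{(W^t)^\top e_s: s\in S,\ 0\le t<T\}.
$$
Node $v$ is *reconstructible* if $e_v\in K_T$. Otherwise every real number is a possible value of $x_0(v)$, given the observations.

**Generic parameters.** The parameters of each family below range over an open subset of an affine space. "Almost all" refers to Lebesgue measure on that space.

## 3 Decentralized Protocols and Their Leakage

We study four families. In the first three, $G$ is undirected.

**(a) Weighted gossip.** Node $v$ has an importance $m_v>0$. With $M=\operatorname{diag}(m)$ and small positive edge weights, the iteration
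$$
x_{t+1}=(I-M^{-1}L(w))\,x_t
$$
converges to $\sum_vm_vx_0(v)/\sum_vm_v$. The parameters are $m$ and $w$.

**(b) Decentralized gradient descent.** Node $v$ has the loss $\frac{\kappa_v}{2}(\theta-z_v)^2$, with a private center $z_v$ and a public curvature $\kappa_v\in(0,1/\eta)$. Starting from zero, the nodes take a gradient step of size $\eta$, broadcast the result, and mix with a fixed doubly stochastic matrix $W$. The parameters are $\kappa$ and $W$, and one may require $W$ to be symmetric.

Put $D=\operatorname{diag}(1-\eta\kappa_v)$ and $x_0(v)=\eta\kappa_vz_v$. The broadcasts in round $t$ are $\sum_{j\le t}(DW)^jx_0$. By taking differences, the view is equivalent to that of $x_{t+1}=DWx_t$.

**(c) Gossip with redrawn weights.** Here $x_{t+1}=W_tx_t$, where each $W_t=I-L(w_t)$ is a symmetric doubly stochastic mixing matrix. The parameters are $w_0,\dots,w_{T-2}$.

**(d) Directed gossip.** Here $x_{t+1}=Wx_t$, where $W$ ranges over the row-stochastic mixing matrices, or over the column-stochastic ones.

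### 3.1 Rank Bounds

**Definition 1.** Let $S\subseteq Z\subseteq V$. The *border* $\partial Z$ is the set of $v\in Z$ with $N(v)\not\subseteq Z$. An *escape path* of $Z$ is a sequence $P=(v_1,\dots,v_j)$ of distinct nodes of $Z$ with $v_1\in S$, $v_{i+1}\in N(v_i)$ and $v_j\in\partial Z$. Its size is $|P|=j\ge1$. We set
$$
\mu_T(Z)=\max_{\mathcal P}\sum_{P\in\mathcal P}(T-|P|),
\qquad
\varphi_T(Z)=|Z|+\mu_T(Z).
$$
Here $\mathcal P$ ranges over families of vertex-disjoint escape paths, including the empty family.

The set $Z$ holds $|Z|$ private values. An escape path $P$ can bring in one further number per round from outside $Z$, after a delay of $|P|$ rounds. This suggests that $\varphi_T(Z)$ limits what the attackers can learn.

To state this, call a protocol *linear* if in each round every node broadcasts one linear function of its private value and of all messages it received earlier. The functions may change with time, and nodes have unlimited memory.

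**Theorem 1.** *For every linear protocol and every $U\subseteq V$,*
$$
\dim(K_T+\mathbb R^U)\le\min_{Z\supseteq S\cup U}\varphi_T(Z). \tag{1}
$$

The left side is the dimension of the view when the attackers are also given the values in $U$. Our main technical result is that the bound is exact.

**Theorem 2.** *In each of the families (a)–(d), for almost all parameters, equality holds in (1) for all $S$ and $U$.*

The proofs are in Appendix A. For Theorem 2, we write the updates as one linear system in all the states $x_t(v)$. If a part of this system has exactly enough equations to be solved alone, we split it off. Otherwise there is one equation of slack, and we use it to remove the time dependence of one node. Repeating these steps leaves static systems, to which Hall's theorem applies.

## 4 Reconstruction and the Shape of the Network

Two networks with a single observed node $s$ show what must be explained. If $s$ is the end of a path, each round reveals the value of one more node. Now add an edge that closes the path into a cycle. The attacker still gains one equation per round, but the equations mix the two directions. For generic weights, no other value is exposed until all of them are.

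### 4.1 Full Reconstruction

Taking $U=\emptyset$ in Theorem 2 gives the exact time at which the whole network is exposed.

**Corollary 1.** *In each of the families (a)–(d), for almost all parameters, all nodes are reconstructible after $T$ rounds if and only if*
$$
|V\setminus Z|\le\mu_T(Z)\qquad\text{for all }Z\supseteq S .
$$

By Theorem 1, no linear protocol can deliver all values to the attackers sooner.

### 4.2 Partial Reconstruction

Some nodes may be exposed long before the whole network is. The next theorem identifies them. It also counts the equations that the attackers learn about any group of nodes.

**Theorem 3.** *Among the sets $Z\supseteq S$ that minimize $\varphi_T$, one set $Z_T$ contains all the others. In each of the families (a)–(d), the following hold for almost all parameters.*

1. *The reconstructible nodes are exactly those in $Z_T$.*
2. *For every $U\subseteq V$,*
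$$
\dim(K_T\cap\mathbb R^U)=|U|+\varphi_T(Z_T)-\min_{Z\supseteq S\cup U}\varphi_T(Z).
$$

*Moreover, $Z_T=V$ for $T\ge n$, and $Z_T$ can be found by one minimum cut in a network with $O(nT)$ vertices.*

The set $Z_T$ depends only on $G$, $S$ and $T$. In particular, on an undirected graph all four families expose the same nodes. Redrawing the weights in every round neither helps nor hinders attackers who know them.

### 4.3 Reconstruction under a Fixed Doubly Stochastic Matrix

Unweighted averaging with a fixed symmetric matrix is the case $m\equiv1$ of family (a). This case has measure zero, so it needs a separate argument. We have one for well-connected graphs.

**Theorem 4.** *Let $G$ be undirected, $k=|\partial S|$ and $n'=|V\setminus S|\ge1$. Assume one of the following.*

1. *$G$ is $(k+1)$-connected.*
2. *$S=N[a]$ for a node $a$ of degree $k$, the graph $G$ is $k$-connected, and $k(T-1)\ne n'-1$. In addition, every vertex cut of size $k$ leaves exactly two components, one of which is a single node.*

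*Then $Z_T=S$ if $k(T-1)<n'$, and $Z_T=V$ otherwise. For almost every doubly stochastic mixing matrix $W$, the iteration $x_{t+1}=Wx_t$ exposes exactly $Z_T$. The same holds for almost every symmetric such $W$.*

For example, take $k$ colluders in a $(k+1)$-connected network that uses secure aggregation. They reconstruct no honest value while $T<n/k$, and they reconstruct every value once $T\ge n/k$.

### 4.4 Reconstruction under All Weights

Special weights can behave differently from generic ones. Two unobserved leaves attached to the same node with equal weights can never be told apart. One might hope to characterize the nodes that no choice of weights can protect, but this is intractable.

**Theorem 5.** *Fix $T\ge2$. Given a graph, one attacker who observes its neighbors, and a target node, it is coNP-hard to decide whether the target is reconstructible for every doubly stochastic mixing matrix. This also holds for symmetric matrices.*

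Theorems 3–5 are proved in Appendix B.

## 5 Related Works

The closest work is that of El Mrini et al. (2024), whose attack model and notion of reconstructibility we use. Pasquini et al. (2023) attack direct neighbors. Dekker et al. (2025) and Yu et al. (2026) study reconstruction from securely aggregated sums. For noisy gossip, Cyffers et al. (2022) and Koskela and Kulkarni (2025) bound the differential privacy loss in terms of a given gossip matrix.

Yan et al. (2010) give necessary and sufficient topological conditions for reconstructing subgradients in distributed online learning. In their model every node injects a new unknown in every round, and only neighbors of the attacker can be exposed. In ours the unknowns are fixed, so distant nodes are exposed and the answer depends on $T$. As they do, we decide partial reconstruction by comparing two generic ranks.

Generic ranks are the subject of structured systems theory (Dion et al., 2003). Poljak (1990) showed that, for the full horizon $T=n$, the rank equals a number of disjoint paths in the time-expanded graph. He also showed that this can fail for shorter horizons (Poljak, 1992).

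For linear iterations on networks, Sundaram and Hadjicostis (2008) proved that generic weights eventually reveal all values. Sundaram and Hadjicostis (2013) bounded the required time by the size of the largest tree in a spanning forest rooted at the observed nodes. Corollary 1 gives the exact time, which can be smaller. Theorem 3 gives the time for each node separately.

The quantity $\mu_T$ is the value of a temporally repeated flow (Ford and Fulkerson, 1958). The inequalities in Corollary 1 have the form of the feasibility criterion for transshipments over time (Hoppe and Tardos, 2000). Such flows follow a schedule that changes with time. Our contribution is that one fixed generic matrix does as well.

Splitting along tight sets is the idea of the proof of Hall's theorem by Halmos and Vaughan (1950). The reduction for Theorem 5 is in the spirit of the hardness results for sign patterns of Klee et al. (1984).

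## 6 Examples

First, let $S=\{s_1,s_2\}$. Give each $s_i$ its own $p\ge1$ leaves, and join both to a hub that has $q\ge2p-1$ leaves. Then $n=2p+q+3$. Let $Z^*$ contain all nodes except the hub's leaves. For $T\ge2$,
$$
\varphi_T(S)=2T,\qquad \varphi_T(Z^*)=T+2p+1,\qquad \varphi_T(V)=2p+q+3 .
$$
Comparing these with the remaining sets gives
$$
Z_T=\begin{cases}S,&T\le2p,\\ Z^*,&2p+1\le T\le q+1,\\ V,&T\ge q+2.\end{cases}
$$
For $q=2p-1$, everything is exposed after $2p+1$ rounds. The spanning forest bound gives $3p+1$, since it must assign the hub and all its leaves to one observed node.

Second, take one attacker on the $d$-dimensional hypercube with $d\ge3$. Every vertex cut of size $d$ is the neighborhood of a node (Esfahanian, 1989), and it leaves exactly two components. Thus the second case of Theorem 4 applies. For $d=10$, only the ten neighbors are exposed after 102 rounds, and all 1024 nodes are exposed after 103.

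## 7 Discussion

We have studied exact reconstruction. A reconstructible value may be sensitive to rounding errors, and a value outside $Z_T$ may still be estimated well. Our results therefore do not replace a differential privacy analysis.

We conjecture that Theorem 3 also holds for almost every fixed doubly stochastic matrix on every graph. Our proof varies the time scale of each node separately, and that family does not allow this. We have not proved the conjecture beyond Theorem 4.

## Appendix A: Proofs of the Rank Bounds

A *height* is a function $g:V\to\{0,1,2,\dots\}$. A variable $x_t(v)$ is *under* $g$ if $t<g(v)$. The update equation $(v,t)$ involves $x_{t+1}(v)$ and the variables $x_t(u)$ with $u\in N[v]$. An equation is under $g$ if all its variables are.

The equations at $v$ under $g$ are those with $0\le t<\rho_v(g)$, where
$$
\rho_v(g)=\Big(\min\big\{g(v)-1,\ \min_{u\in N(v)}g(u)\big\}\Big)_+ .
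$$
The *cost* of $g$ is the number of variables under it minus the number of equations under it:
$$
c(g)=\sum_v\big(g(v)-\rho_v(g)\big)
=\sum_{v:\,g(v)\ge1}\Big[1+\Big(g(v)-1-\min_{u\in N(v)}g(u)\Big)_+\Big]. \tag{2}
$$
Let $\tau_U$ be the height equal to $T$ on $S$, to $1$ on $U\setminus S$, and to $0$ elsewhere. Put
$$
r(U)=\min_{g\ge\tau_U}c(g).
$$

### A.1 Lemmas

We first relate heights to paths.

**Lemma 1.** $r(U)=\min_{Z\supseteq S\cup U}\varphi_T(Z)$.

*Proof.* Let $g\ge\tau_U$ and $Z=\{v:g(v)\ge1\}$. Take an escape path $(v_1,\dots,v_j)$ of $Z$ and a node $v_{j+1}\in N(v_j)\setminus Z$. The positive parts in (2) along this path sum to at least
$$
\sum_{i=1}^j\big(g(v_i)-1-g(v_{i+1})\big)=g(v_1)-j\ge T-j .
$$
Summing over disjoint paths gives $c(g)\ge\varphi_T(Z)$.

Conversely, fix $Z\supseteq S\cup U$. Build a network with a vertex $o$, two vertices $v^-,v^+$ for each $v\in Z$, and these arcs:

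| Arc | Present when | Capacity | Profit |
|---|---|---|---|
| $o\to v^-$ | $v\in S$ | $\infty$ | $T$ |
| $v^-\to v^+$ | $v\in Z$ | $1$ | $-1$ |
| $v^+\to u^-$ | $u\in N(v)\cap Z$ | $\infty$ | $0$ |
| $v^+\to o$ | $v\in\partial Z$ | $\infty$ | $0$ |

An integral circulation consists of disjoint escape paths closed through $o$, together with cycles of negative profit. Hence the maximum profit is $\mu_T(Z)$.

By duality and integrality for network flows (Ahuja et al., 1993), there is an integer potential $\pi$ with $\pi(o)=0$ such that
$$
\mu_T(Z)=\sum_{v\in Z}\big(\pi(v^-)-1-\pi(v^+)\big)_+ ,
$$
and such that $\pi(\text{head})\ge\pi(\text{tail})+\text{profit}$ on every arc of infinite capacity.

Set $g(v)=\max\{\pi(v^-),1\}$ on $Z$ and $g=0$ elsewhere. Then $g\ge\tau_U$, and $\pi(v^+)\le g(u)$ for all $v\in Z$ and $u\in N(v)$. The positive part at $v$ in (2) vanishes if $g(v)=1$. Otherwise it is at most $(\pi(v^-)-1-\pi(v^+))_+$. Thus $c(g)\le|Z|+\mu_T(Z)$. ∎

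Call a matrix $A$ *nondegenerate* if two conditions hold:

- $A_{vu}=0$ for $u\notin N[v]$.
- $A[R,C]$ is nonsingular whenever there is a bijection $\sigma:R\to C$ with $\sigma(v)\in N[v]$ for all $v\in R$.

**Lemma 2.** *Almost every mixing matrix is nondegenerate. If $G$ is undirected, then $I-L(w)$ is nondegenerate for almost every $w$.*

*Proof.* It suffices to show that each of the finitely many minors is a nonzero polynomial. With independent entries, $\sigma$ contributes a monomial that cannot cancel.

For $I-L(w)$, decompose the partial injection $\sigma$ into cycles, including fixed points, and paths $v_0,\dots,v_j$ with $v_{i+1}=\sigma(v_i)$. Put weight one on the edges of the paths and zero on all other edges. The submatrix is then block diagonal. A node on a cycle gives the block $(1)$. A path gives a block with rows $v_0,\dots,v_{j-1}$ and columns $v_1,\dots,v_j$, which is triangular with unit diagonal. ∎

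The next lemma is the key step. For its induction we need a larger class of systems. Fix a nondegenerate $A$, a set $\mathcal D\subseteq V$ of *dynamic* nodes, and limits $\ell(v)\in\{0,1,\dots,\infty\}$. For $0\le t<\ell(v)$, equation $(v,t)$ is
$$
\sum_{u\in N[v]}A_{vu}\,x_t(u)=
\begin{cases}\beta_v\,x_{t+1}(v),&v\in\mathcal D,\\ 0,&v\notin\mathcal D.\end{cases} \tag{3}
$$
If $v\notin\mathcal D$, the equation does not involve $x_{t+1}(v)$.

For such a system, $\rho_v(g)$ again counts the equations at $v$ under $g$, and $c(g)=\sum_v(g(v)-\rho_v(g))$. When $\mathcal D=V$ and $\ell\equiv\infty$, this is the cost (2).

**Lemma 3.** *Let $f\le h$ be heights such that $c(g)\ge c(h)$ whenever $f\le g\le h$. Then the following holds for almost every $\beta\in\mathbb R^{\mathcal D}$. If $x$ satisfies the equations under $h$ and vanishes under $f$, then $x$ vanishes under $h$.*

*Proof.* We induct on $|\mathcal D|+\sum_v(h(v)-f(v))$. The case $f=h$ is trivial.

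**Step 1: no dynamic nodes.** Suppose $\mathcal D=\emptyset$. Each equation then involves a single time. Fix $t$, and let $C=\{u:f(u)\le t<h(u)\}$. For $Y\subseteq C$ and $s\ge t$, define
$$
\Gamma_s(Y)=\{v:\ s<\rho_v(h),\ N[v]\cap Y\ne\emptyset\}.
$$
Suppose $|\Gamma_t(Y)|\ge|Y|$ for every $Y\subseteq C$. By Hall's theorem, some set $R$ of equations at time $t$ under $h$ is matched onto $C$. Then $A[R,C]$ is nonsingular, so $x_t$ vanishes on $C$, as required.

It remains to rule out a violation of Hall's condition. Let $Y$ be an inclusion-minimal set with $|\Gamma_t(Y)|<|Y|$. Let $g$ equal $t$ on $Y$ and $h$ elsewhere, so that $f\le g\le h$.

At each time $s\ge t$, passing from $h$ to $g$ removes the variables indexed by $Y_s=\{u\in Y:h(u)>s\}$. It also removes the equations indexed by $\Gamma_s(Y)$. If $Y_s$ is empty, so is $\Gamma_s(Y)$.

If $Y_s$ is nonempty, minimality gives $|\Gamma_t(Y\setminus Y_s)|\ge|Y\setminus Y_s|$. A node $v\in\Gamma_s(Y)$ has $h>s$ throughout $N[v]$. Hence $\Gamma_s(Y)$ and $\Gamma_t(Y\setminus Y_s)$ are disjoint subsets of $\Gamma_t(Y)$, and
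$$
|\Gamma_s(Y)|\le|\Gamma_t(Y)|-|Y\setminus Y_s|<|Y_s| .
$$
Since $Y_t=Y$ is nonempty, more variables than equations are removed in total. So $c(g)<c(h)$, a contradiction.

**Step 2: reduction.** Now fix $v\in\mathcal D$. There are three cases.

*Case 1: some $g\notin\{f,h\}$ satisfies $f\le g\le h$ and $c(g)=c(h)$.* The pairs $(f,g)$ and $(g,h)$ both satisfy the hypothesis. Apply induction to them in this order.

*Case 2: $1\le f(v)\le\rho_v(h)$, and $f(u)\ge f(v)$ for all $u\in N[v]$.* Equation $(v,f(v)-1)$ is under $h$, and its left side vanishes. Hence $f(v)<h(v)$, and $x_{f(v)}(v)=0$ provided that $\beta_v\ne0$. Increase $f(v)$ by one and apply induction.

*Case 3: neither case applies.* Form a new system by removing $v$ from $\mathcal D$ and replacing $\ell(v)$ by $\rho_v(h)$. Its equations under $h$ are exactly the old ones with $\beta_v=0$. Mark its quantities with a prime. For $g\le h$,
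$$
\rho'_v(g)=\min\Big\{\rho_v(h),\ \min_{u\in N[v]}g(u)\Big\},
\qquad
\rho_v(g)=\min\big\{\rho'_v(g),\ (g(v)-1)_+\big\}.
$$
Because $v\in N[v]$, we have $\rho'_v(g)\le g(v)$. Therefore $c'(g)=c(g)-1$ if $\rho'_v(g)=g(v)\ge1$, and $c'(g)=c(g)$ otherwise. It follows that:

- $c'(h)=c(h)$, since $\rho'_v(h)=\rho_v(h)$.
- $c'(f)=c(f)\ge c(h)$, since Case 2 does not apply.
- $c'(g)\ge c(g)-1\ge c(h)$ for every other $g$ between $f$ and $h$, since Case 1 does not apply.

So the new system satisfies the hypothesis. Consider the coefficient matrix whose rows are the equations under $h$, and whose columns are the variables under $h$ but not under $f$. By induction it has full column rank at some $\beta$ with $\beta_v=0$. Its minors are polynomials in $\beta$, so it has full column rank for almost every $\beta$. ∎

**Lemma 4.** *Let $A$ be nondegenerate. For almost every diagonal matrix $D$, the iteration $x_{t+1}=DAx_t$ satisfies $\dim(K_T+\mathbb R^U)\ge r(U)$ for all $U$.*

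*Proof.* The iteration is (3) with $\mathcal D=V$, $\ell\equiv\infty$ and $\beta_v=1/D_{vv}$. There are countably many pairs of heights. So for almost every $D$, the conclusion of Lemma 3 holds for every pair that satisfies its hypothesis. Fix such a $D$ and use downward induction on $|U|$.

Suppose first that $r(U\cup\{v\})=r(U)$ for every $v$. This includes the case $U=V$. For each $v$ there is then a minimizer $h$ of $c$ over $\{g\ge\tau_U\}$ with $h(v)\ge1$. If $x_0$ is orthogonal to $K_T+\mathbb R^U$, its trajectory vanishes under $\tau_U$. Lemma 3 for the pair $(\tau_U,h)$ gives $x_0(v)=0$. Thus the dimension is $n$, and $n=\varphi_T(V)\ge r(U)$.

Otherwise, choose $v$ with $r(U\cup\{v\})\ge r(U)+1$. By induction,
$$
\dim(K_T+\mathbb R^U)\ge\dim(K_T+\mathbb R^{U\cup\{v\}})-1\ge r(U).\qquad ∎
$$

### A.2 Proof of Theorem 1

Let $g\ge\tau_U$. For each $v$ with $g(v)\ge1$, list its private value and its messages in the rounds $t$ with $\rho_v(g)<t<g(v)$. The list has $c(g)$ entries.

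Every other message of $v$ under $g$ is sent in a round $t\le\rho_v(g)$. It depends only on the private value of $v$ and on earlier messages under $g$. By induction on $t$, the list spans all messages under $g$. These include all observations, and the list contains the private values in $U$. Hence $\dim(K_T+\mathbb R^U)\le c(g)$, and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $S$ and $U$; there are finitely many choices. The relevant minors are rational functions of the parameters. By Theorem 1, it suffices to find one parameter value in each family with dimension at least $r(U)$.

**Family (b).** By Lemma 2, choose a nondegenerate symmetric doubly stochastic mixing matrix $A$. By Lemma 4, choose $D$ with diagonal entries in $(0,1)$. Then $DA$ belongs to the family and has the required dimension.

**Families (a) and (d).** The dimension is unchanged if the iteration matrix is multiplied by a nonzero scalar or conjugated by an invertible diagonal matrix.

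Take a nondegenerate mixing matrix $A$ and a positive $D$ as in Lemma 4. Let $\lambda$ be the Perron eigenvalue of $DA$, and let $\Phi$ be the diagonal matrix formed from its positive right eigenvector. Then
$$
W=\lambda^{-1}\Phi^{-1}DA\,\Phi
$$
is a row-stochastic mixing matrix. The left eigenvector gives a column-stochastic one in the same way. This proves (d).

For (a), take $A$ symmetric and put $M=\Phi^2D^{-1}$. Then $MW=\lambda^{-1}\Phi A\Phi$ is symmetric. So $M(I-W)$ is symmetric with zero row sums, and it is a Laplacian with positive edge weights. Hence $W$ belongs to family (a).

**Family (c).** Consider the acyclic graph with vertices $(v,t)$ and arcs $(u,t)\to(v,t+1)$ of weight $(W_t)_{vu}$, for $u\in N[v]$. Let $\Omega$ be a set of variables under $\tau_U$, and let $Y\subseteq V$ have the same size.

By the lemma of Lindström (1973), the minor expressing $\Omega$ in terms of the initial values in $Y$ is a signed sum over *linkings*. A linking is a family of vertex-disjoint paths from $Y\times\{0\}$ onto $\Omega$, and it contributes the product of its arc weights. Taking $W_t=DA$ and using Lemma 4 shows that a linking of size $r(U)$ exists.

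Call an arc a *move* if $u\ne v$. Among all linkings of this size, choose one with the least number $q$ of moves, and fix its $Y$ and $\Omega$. Its moves in one round contain no directed cycle, since a cycle could be replaced by staying in place. In each round they therefore form disjoint directed paths in $G$. The same is true of any other linking of this size with $q$ moves.

Give an edge weight $\varepsilon$ in round $t$ if the chosen linking moves along it in that round, and weight zero otherwise. A linking that contributes to the coefficient of $\varepsilon^q$ must use each of these $q$ edge–round pairs exactly once.

We claim that it equals the chosen linking. Let $R_t$ be the set of nodes from which its paths continue after time $t$. The set $R_0$ is determined by $Y$ and $\Omega$. In each directed path of moves in round $t$, the last node is the only one outside $R_t$. Thus $R_t$ determines the directions of all moves in that round. Together with $\Omega$, it then determines $R_{t+1}$. The claim follows by induction.

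The minor is therefore $\pm\varepsilon^q+O(\varepsilon^{q+1})$. So it is a nonzero polynomial in the edge weights. ∎

## Appendix B: Proofs of the Reconstruction Results

### B.1 Proof of Theorem 3

Take parameters for which Theorem 2 holds. A node $v$ is reconstructible exactly when adding $e_v$ to $K_T$ leaves the dimension unchanged. By Theorem 2, this happens exactly when $v$ lies in some minimizer of $\varphi_T$.

Let $R$ be the set of reconstructible nodes. Since $K_T+\mathbb R^R=K_T$, some minimizer contains $R$. Every minimizer is contained in $R$, so $R$ is the largest one. This proves the existence of $Z_T$ and part 1. Part 2 follows from
$$
\dim(K_T\cap\mathbb R^U)=\dim K_T+|U|-\dim(K_T+\mathbb R^U).
$$

By connectivity, every $Z\ne V$ has an escape path, so $\varphi_T(Z)\ge T$. Hence $Z_T=V$ when $T\ge n$.

By Lemma 1, $Z_T$ is the union of the supports of the minimizers of $c$ over $\{g\ge\tau_\emptyset\}$. Replacing $g$ by $\min(g,T)$ keeps its support and does not increase (2).

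Create an item of weight $-1$ for each variable under the constant height $T$, and an item of weight $+1$ for each equation under it. Choosing an equation requires choosing its variables. Choosing $x_{t+1}(v)$ requires choosing $x_t(v)$. The variables under $\tau_\emptyset$ must be chosen.

This is a maximum-weight closure problem with $O(nT)$ items. One minimum cut yields its largest optimal solution (Picard, 1976), and $Z_T$ is the set of $v$ for which this solution contains $x_0(v)$. ∎

### B.2 Proof of Theorem 4

The first $T$ powers of $I-L$ span the same space as the first $T$ powers of $L$. Every $I-L(w)$ lies in the affine hull of both families in the theorem. A lower bound on the dimension at any real $w$ therefore holds almost everywhere in both families.

**Step 1: extending a spanned set.** Let $S\subseteq S'\subseteq O\subseteq V$, where every component of $G[O]$ meets $S$. Suppose that, for some Laplacian $L$ of $G[O]$, the vectors $L^te_s$ with $s\in S$ and $t<j$ span $\mathbb R^O$.

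Take vertex-disjoint paths that start in $S'$, end at nodes $b_1,\dots,b_p\notin O$, and otherwise lie in $O$. Put $O'=O\cup\{b_1,\dots,b_p\}$. We claim that, for some Laplacian $L'$ of $G[O']$,
$$
\operatorname{span}\{(L')^te_s:s\in S,\ t\le j\}+\mathbb R^{S'}=\mathbb R^{O'}. \tag{4}
$$

Delete $b_i$ from its path, and call the new last node $u_i$. In each component of $G[O]$ that contains no path, add one node of $S$ as a trivial path. Let $F$ and $F'$ be the sets of first and last nodes of all these paths.

Extend the paths to a spanning forest of $G[O]$ with one path in each tree. Give the forest edges weight one and all other edges weight zero. Then $L[O\setminus F,O\setminus F']$ is nonsingular, because every cofactor of a tree Laplacian with unit weights equals one.

So for almost all weights this submatrix is nonsingular and the spanning assumption holds. Fix such weights. We can prescribe a vector on $F'$ and extend it so that its image under $L$ is supported on $F$. Hence there are $q_1,\dots,q_p\in\mathbb R^O$ with
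$$
Lq_i\in\mathbb R^{S'},\qquad q_i(u_i)=1,\qquad q_i(u_l)=0\quad(l\ne i).
$$
Write $q_i=\sum_{s\in S}p_{is}(L)e_s$ with polynomials of degree less than $j$. Extend $L$ and the $q_i$ by zero to $O'$, and put
$$
L_\delta=L+\delta\sum_l(e_{u_l}-e_{b_l})(e_{u_l}-e_{b_l})^\top,
\qquad
y_i=\frac1\delta\Big(L_\delta\sum_{s\in S}p_{is}(L_\delta)e_s-Lq_i\Big).
$$
Each $y_i$ lies in the left side of (4) for $L'=L_\delta$. The expression in parentheses is a polynomial in $\delta$ that vanishes at zero, so $y_i$ has a limit as $\delta\to0$. Its coordinate at $b_l$ is $-q_i(u_l)+O(\delta)$. The limit therefore lies in $-e_{b_i}+\mathbb R^O$.

The vectors $L_\delta^te_s$ with $t<j$ tend to a spanning set of $\mathbb R^O$. Thus (4) holds for small $\delta\ne0$.

**Step 2: finding the paths.** Let $Y\subseteq V\setminus S$. Under either hypothesis, Menger's theorem gives $\min(k,|Y|)$ disjoint paths from $\partial S$ to $Y$.

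For $v\notin S$, we also need $k+1$ disjoint paths from $\partial S\cup\{v\}$ to $Y$. Under hypothesis 1 they exist whenever $|Y|\ge k+1$. We show that under hypothesis 2, where $\partial S=N(a)$, they exist whenever $|Y|\ge k+2$.

If they do not, a set $X$ of at most $k$ nodes meets all such paths. Then $X\setminus\{a\}$ separates $a$ from $Y\setminus X$, which has at least two nodes. By $k$-connectivity, $a\notin X$ and $|X|=k$. The single-node component of $G-X$ must be $\{a\}$, so $X=N(a)$. But then $v$ and $Y$ lie in the same component of $G-X$, a contradiction.

In all cases we stop each path at its first node in $Y$.

**Step 3: counting.** Start with $O_1=S$. Apply Step 1 repeatedly, with $S'=S$ and with paths to $Y=V\setminus O_j$. This gives sets $O_j$ of size $\min\{n,|S|+k(j-1)\}$ that are spanned at horizon $j$.

Give weight zero to all edges outside $G[O_T]$. Since $\varphi_T(S)=|S|+k(T-1)$, Theorem 1 shows that for almost every $W$,
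$$
\dim K_T=\min\{n,\ |S|+k(T-1)\}=\min_Z\varphi_T(Z).
$$
This settles the case $k(T-1)\ge n'$. The case $T=1$ is immediate.

Suppose now that $T\ge2$ and $k(T-1)<n'$, and let $v\notin S$. The set $Y=V\setminus O_{T-1}$ has at least $k+1$ nodes, and at least $k+2$ under hypothesis 2. Take the $k+1$ paths from Step 2.

If $v\in O_{T-1}$, apply Step 1 with $S'=S\cup\{v\}$. If $v\in Y$, its path is trivial and the other $k$ paths avoid it, so we apply Step 1 to those paths and leave $v$ isolated. In both cases, for almost every $W$,
$$
\dim(K_T+\mathbb R^{\{v\}})\ge|S|+k(T-1)+1 .
$$
Hence $v$ is not reconstructible. By Theorem 1, it also lies in no minimizer of $\varphi_T$. ∎

### B.3 Proof of Theorem 5

Set Splitting asks whether $\{1,\dots,p\}$ can be two-colored so that each of the given nonempty subsets $F_1,\dots,F_q$ contains both colors. It is NP-complete (Garey and Johnson, 1979).

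Create hidden nodes $y_0$ and $y_i,\bar y_i$ for $1\le i\le p$. Consider the sets
$$
\{y_i:i\in F_j\}\quad(1\le j\le q),\qquad
\{y_i,\bar y_i\}\ \text{ and }\ \{y_0,y_i,\bar y_i\}\quad(1\le i\le p).
$$
For each such set $C$, create a node adjacent to its members and to the attacker. The target is $y_0$.

Suppose the target is not reconstructible for some mixing matrix. Then some input $x$ with $x(y_0)\ne0$ gives a zero view. The first two rounds show that $\sum_{y\in C}W_{Cy}x(y)=0$ for every $C$.

If $x(y_i)=0$ for some $i\ge1$, then $x(\bar y_i)=0$, and then $x(y_0)=0$. So every $x(y_i)$ is nonzero, and the signs of these numbers split every $F_j$.

Conversely, a splitting gives signs $\sigma(y)\in\{\pm1\}$ such that every $C$ contains both signs: take $\sigma(\bar y_i)=-\sigma(y_i)$ and $\sigma(y_0)=1$. Choose $f_{Cy}>0$ with $\sum_{y\in C}f_{Cy}\sigma(y)=0$.

Put $x(y)=\sigma(y)\sum_{C\ni y}f_{Cy}$ on the hidden nodes and $x=0$ elsewhere. Give the edge $\{C,y\}$ weight $\varepsilon f_{Cy}/|x(y)|$, and give the attacker's edges weight $\varepsilon$. For small $\varepsilon>0$, the matrix $W=I-L(w)$ is a symmetric doubly stochastic mixing matrix, and $Wx=(1-\varepsilon)x$. The view is zero in every round although $x(y_0)\ne0$.

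Thus the target is reconstructible for all weights exactly when no splitting exists. ∎
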